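\documentclass[12pt,UKenglish]{article}
\usepackage[a4paper,total={7in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\hh}{\mathfrak h}
\newcommand{\Sel}{\mathrm{Sel}}

\begin{document}

\title{AHEAD in continuous time: exact Nash equilibria under three rules for simultaneous triggering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{ad-hoc} electronic auction design (AHEAD) of Derchu, Guillot, Mastrolia and Rosenbaum, two investors control their order flows and may start an auction by committing a given volume to it. Their existence theorem confines this decision to a time grid. We remove the grid. For all market parameters and every committed volume, the game has an exact Nash equilibrium in pure strategies if simultaneous requests are settled by priority or carry no commitment. It has an exact equilibrium with randomised triggering if such requests commit both investors in full. These equilibria use a threat: liquidity is withheld from an auction that results from a visible deviation. Examples show that neither the threat nor, under the third rule, randomisation can be dispensed with in general. For an arbitrary volume committed at ties and every $\varepsilon>0$, we obtain an $\varepsilon$-equilibrium in which every auction is played in $\varepsilon$-equilibrium.
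\end{abstract}

\section{Introduction}

\subsection{Existing results: discrete triggering and stopping games}

Whether a trading mechanism admits an equilibrium is one of the first questions to ask about it. We study this question for the AHEAD mechanism of \cite{DGMR}. A buyer and a seller trade with a market maker at a frozen price until one of them requests an auction, to which he must commit $\hat n$ units. If both request at once, each commits $\hat n_{ab}$ units, or else a coin decides who came first. Each investor thus chooses an order intensity and a stopping time.

The main theorem of \cite{DGMR}, Theorem 3.2 there, gives an equilibrium in randomised stopping times when requests are restricted to a finite grid. A pure equilibrium on the grid is obtained when $\hat n=\hat n_{ab}=0$. For the continuous-time game, Theorems 3.3 and 3.4 of that paper give approximate equilibria after the trading targets have been rounded. Their error is $\varepsilon+\varepsilon^i$, where $\varepsilon^i$ measures the advantage of moving first and does not shrink with the mesh. The authors state that they do not expect a general existence result in continuous time.

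The theory of stopping games does not settle the matter. For two players, no controls and right-continuous payoffs, $\varepsilon$-equilibria are constructed in \cite{LS}. Exact equilibria are obtained in \cite{HZ} under order conditions by which each player prefers the other to stop. Such conditions fail here, since an investor who is far behind his target welcomes the commitment. With preemption, exact equilibria are usually recovered by enlarging the notion of strategy \cite{FT,RS}. Games of drift control and stopping are studied through backward equations in \cite{KL}, and bang-bang games without stopping in \cite{HM,JMR}. A further difficulty in AHEAD is that the stopping payoffs are equilibrium payoffs of another game, and no continuous selection of them is known.

\subsection{Removing the grid}

Our starting point is a property of the auction. In a feedback equilibrium of the auction, each investor earns \emph{strictly} more than he could against an opponent who sends as few orders as possible. The gap may be small, but it is locally uniform. We therefore let the investors request auctions only at certain random epochs, chosen so close together that the benefit of a request between two epochs is smaller than the gap. Such a request remains allowed, and the opponent answers it by withholding liquidity. Minmax threats are classical, see \cite{BCR} for differential games. Here they serve to absorb the discretisation error completely. When one investor comes to prefer moving first, we end the continuous phase using a case distinction adapted from \cite{LS}.

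The number of epochs is unbounded, and the state contains the accumulated costs, which do not diffuse. So there is no last epoch from which to run a backward induction, and no parabolic compactness in these variables. We use instead a measurable selection lemma on a tree. It belongs to the recursive tradition of \cite{APS,MP}, and its proof borrows the idea of a minimal upper semicontinuous correspondence, see \cite{Ph}.

\subsection{Contribution}

Theorem \ref{thm:main} gives an exact equilibrium of the continuous-time game, for all market parameters and all $\hat n$, under three rules for ties. The equilibrium is pure under a priority rule and when $\hat n_{ab}=0$, and it uses randomised triggering when $\hat n_{ab}=\hat n$. This covers both rules used in the numerical study of \cite{DGMR}. Other values of $\hat n_{ab}$ are covered when the range of intensities is small enough. Outside these cases we leave exact existence open.

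For every $\hat n_{ab}$, Theorem \ref{thm:eps} gives $\varepsilon$-equilibria with no residual term $\varepsilon^i$ and no rounding, in which every auction is played in $\varepsilon$-equilibrium. Finally, we show that pure equilibria can fail to exist when $\hat n_{ab}=\hat n$. We also show that there may be no exact equilibrium if every auction, including those off the equilibrium path, must be played in equilibrium. In that restricted sense, the doubt expressed in \cite{DGMR} is justified.

Section \ref{sec:model} sets up the game, Section \ref{sec:nash} contains the existence results and Section \ref{sec:limits} the two examples. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

We use the dynamics and objectives of \cite{DGMR}, with both objectives written as gains. Player $a$ buys and Player $b$ sells. The letter $i$ denotes a player and $j$ his opponent.

\subsection{Framework}

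Fix $T,h,\sigma,q,K>0$, intensities $0<\lambda_-<\lambda_+$, target rates $v^a,v^b\geq0$, a price $P$ and a volume $\hat n\in\mathbb N=\{0,1,\dots\}$. Let $(\Omega,\mathbb F,\Pb)$ be the completed canonical space of a Brownian motion $W$ and two Poisson processes $\tilde N^a,\tilde N^b$ on $[0,T]$, all independent. Let $\mathcal U$ be the set of predictable processes with values in $[\lambda_-,\lambda_+]$. A pair $(\lambda^a,\lambda^b)\in\mathcal U^2$ defines an equivalent probability $\Pb^{\lambda^a,\lambda^b}$, under which $W$ is a Brownian motion and $\tilde N^i$ has intensity $\lambda^i$.

The efficient price is $P^*_t=P^*_0+\sigma W_t$. We call Player $a$ \emph{active} when $P^*_t<P$ and Player $b$ active when $P^*_t>P$. The market maker accepts only the orders of the active player, which we call \emph{trades}. Volumes and costs are
\[
N^i_t=N^i_0+\int_0^t\mathbf 1_{\{i\text{ active}\}}\,d\tilde N^i_s,\qquad
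L^i_t=L^i_0+q\int_0^t(v^is-N^i_s)^2ds+\int_0^t|P-P^*_s|\,dN^i_s .
\]
The state is $\zeta_t=(t,P^*_t,N_t,L_t)$. A generic state is written $\zeta=(t,p,n,l)\in[0,T]\times\mathbb R\times\mathbb N^2\times\mathbb R^2$. On pairs, $|\cdot|$ is the $\ell^1$ norm.

\subsection{The auction}

Player $i$ chooses a time $\tau^i\in[0,T]$. The auction is triggered at $\tau=\tau^a\wedge\tau^b$, and the set of requesters is $R=\{i:\tau^i=\tau<T\}$. The committed volumes $m\in\mathbb N^2$ are zero if $R=\emptyset$. If $R=\{i\}$, then $m^i=\hat n$ and $m^j=0$. A \emph{tie}, $R=\{a,b\}$, is settled in one of two ways.
\begin{itemize}
\item Under a \emph{fixed rule}, $m=(\hat n_{ab},\hat n_{ab})$ for a given $\hat n_{ab}\in\mathbb N$.
\item Under a \emph{priority rule}, an independent coin with a given bias selects one player, who commits $\hat n$, while the other commits nothing. The fair coin is the rule of \cite[Remark 2.1]{DGMR}.
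\end{itemize}
We write $\mathcal M$ for the finite set of possible values of $m$.

As the noise starts afresh at $\tau$, we place the auction on a separate copy of the canonical space, with time interval $[0,h]$. The volume process $M=(M^a,M^b)$ starts at $m$, and Player $i$ chooses the predictable intensity $\mu^i\in[\lambda_-,\lambda_+]$ of $M^i$. The clearing price exceeds the efficient price by $(M^a_h-M^b_h)/K$. Let $d^i(\zeta)=v^i(t+h)-n^i$ be the volume that Player $i$ still has to trade. His gain in the auction is $\pi^i(d,M_h)$, where $d=d(\zeta_\tau)$ and
\[
\pi^i(d,m)=-qh(d^i-m^i)^2-\frac{m^i(m^i-m^j)}{K}.
\]
The game with payoffs $\E^{\mu^a,\mu^b}[\pi^i(d,M_h)]$ is the \emph{sub-game} $(d,m)$.

\subsection{Objectives}

A \emph{strategy} of Player $i$ consists of a triggering time $\tau^i$, an intensity $\lambda^i\in\mathcal U$ and an auction policy. The triggering time is a measurable function of $\omega$ and of a private uniform variable, and is a stopping time for each value of that variable. The strategy is \emph{pure} if $\tau^i$ does not depend on the private variable. The auction policy assigns a control $\mu^i$, in a jointly measurable way, to $(\tau,R,m)$ and the path observed up to $\tau$. Writing $\xi^i$ for the resulting sub-game payoff, Player $i$ maximises
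\[
J^i=\E^{\lambda^a,\lambda^b}\Big[\frac{\xi^i-L^i_\tau}{\tau+h}\Big].
\]

\begin{remark}
In \cite{DGMR} the intensities of both phases are written as a single process. The existence theorems there nevertheless evaluate a change of triggering time by letting both players adapt their auction controls to the new trigger, see Tables 1 and 2 of that paper. Auction policies make this dependence explicit. The policies used there form an equilibrium of the sub-game after every trigger. We do not build this requirement into the definition of a strategy, and we examine it separately.
\end{remark}

\section{Nash equilibrium for the continuous-time game}\label{sec:nash}

\subsection{Notions of equilibrium}

\begin{definition}
A pair of strategies is an \emph{$\varepsilon$-Nash equilibrium} if neither player can raise his payoff by more than $\varepsilon$ by changing his strategy. It is \emph{$\varepsilon$-threat-free} if, after every possible trigger, the auction controls form an $\varepsilon$-Nash equilibrium of the sub-game. We omit $\varepsilon$ when it is zero.
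\end{definition}

By conditioning on the deviator's private variable, it is enough to consider pure deviations.

\subsection{The auction sub-game}

Let $u(d^i,m^i,m^j)$ be the best payoff of Player $i$ in the sub-game $(d,m)$ against the constant control $\mu^j=\lambda_-$. The function $u$ is the same for both players.

\begin{proposition}\label{prop:sub}
\begin{enumerate}[(a)]
\item There are feedback controls $\mu^*$, Borel in $(d,s,m)$, which form a Nash equilibrium of every sub-game, and whose payoffs $U^i$ satisfy, for every $r>0$,
\[
\inf\big\{U^i(d,m)-u(d^i,m^i,m^j):\ |d|\leq r,\ m\in\mathcal M\big\}>0 .
\]
\item The function $u$ is continuous. Both $u(\cdot,k,k')$ and $u(\cdot,k+1,k')-u(\cdot,k,k')$ are non-decreasing in $k'$. If $k\geq(\lambda_+-\lambda_-)h$, then $u(\cdot,k,k')-u(\cdot,0,k'')$ is a non-decreasing function for all $k',k''$.
\item For every $\varepsilon>0$ there are Borel feedback controls which form an $\varepsilon$-Nash equilibrium of every sub-game, and whose payoffs are continuous in $d$.
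\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sub}.
\end{proof}

We denote by $X^i(\zeta)$, $Y^i(\zeta)$, $Z^i(\zeta)$ and $G^i(\zeta)$ the values of
\begin{equation}\label{eq:gains}
\frac{U^i(d(\zeta),m)-l^i}{t+h}
\end{equation}
when $m$ corresponds to $R=\{i\}$, $\{j\}$, $\{a,b\}$ and $\emptyset$ respectively. Under a priority rule, $Z^i$ is averaged over the coin. These are the \emph{upper gains}. Replacing $U^i$ by $u$ gives the \emph{lower gains} $x^i,y^i,z^i,g^i$.

\subsection{The continuous trading phase}

The next result holds for any upper and lower gains with the following properties.
\begin{itemize}
\item[(H)] They depend only on $(t,n,l)$ and are bounded in absolute value by a multiple of $1+|n|^2+|l|$. The upper gains are Borel and the lower gains are continuous. Each upper gain exceeds the corresponding lower gain by at least $4\eta(n)$, for some $\eta:\mathbb N^2\to(0,1]$.
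\end{itemize}
A \emph{convention} declares each trigger \emph{regular} or \emph{irregular}, as a measurable function of $\tau$, $R$ and the path up to $\tau$. It defines an \emph{auxiliary game}, in which Player $i$ chooses only $(\tau^i,\lambda^i)$. He receives the gain at $\zeta_\tau$ that corresponds to $R$: the upper one if the trigger is regular, and the lower one otherwise.

\begin{definition}
A state is \emph{blocking} if, for some player $i$,
\[
z^i<y^i,\qquad x^j<y^j<z^j,\qquad\text{and}\qquad\big[\,x^i\geq y^i\ \text{ or }\ (x^i\geq g^i\text{ and }x^j<g^j)\,\big].
\]
\end{definition}
In such a state, Player $i$ would accept to request alone, while Player $j$ would only want to join him.

\begin{proposition}\label{prop:cont}
Assume (H) and fix the initial state. In each case below there are a convention and a pair of strategies of the auxiliary game, under which the trigger is almost surely regular, with the stated property.
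\begin{enumerate}[(a)]
\item If no state is blocking, the pair is a Nash equilibrium.
\item If $z^i\leq\max(x^i,y^i)$ everywhere for both players, it is a pure Nash equilibrium.
\item If $\eta$ is constant and each upper gain equals the lower gain plus $4\eta$, it is a $2\eta$-Nash equilibrium.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:cont}.
\end{proof}

\subsection{Existence of an exact equilibrium}

\begin{theorem}\label{thm:main}
Let the market parameters, the volume $\hat n$ and the initial state be arbitrary.
\begin{enumerate}[(i)]
\item Under any priority rule, and under the fixed rule $\hat n_{ab}=0$, there is a pure Nash equilibrium.
\item Under the fixed rule $\hat n_{ab}=\hat n$, there is a Nash equilibrium.
\item Under any fixed rule with $(\lambda_+-\lambda_-)h\leq\min(\hat n,\hat n_{ab})$, there is a Nash equilibrium.
\end{enumerate}
In each case, on the equilibrium path, the auction controls almost surely form a Nash equilibrium of the sub-game.
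\end{theorem}
\begin{proof}
For fixed $n$, the vector $d(\zeta)$ stays bounded. So Proposition \ref{prop:sub} shows that the gains defined from $U^i$ and $u$ satisfy (H).

Suppose that Proposition \ref{prop:cont} provides an equilibrium of the auxiliary game. Let both players use $\mu^*$ after a regular trigger and $\lambda_-$ after an irregular one. Whatever his auction policy, a deviator then obtains at most his upper gain in the first case and at most his lower gain in the second. Without deviation, the payoffs are those of the auxiliary game. The pair is therefore a Nash equilibrium, and it remains to check the hypotheses of Proposition \ref{prop:cont}.

(i) Under a priority rule, $z^i$ is a convex combination of $x^i$ and $y^i$. If $\hat n_{ab}=0$, then $z^i=g^i\leq y^i$ by Proposition \ref{prop:sub}(b). Hence case (b) applies.

(ii) Proposition \ref{prop:sub}(b) gives $g^i\leq y^i$ and $z^i-y^i\geq x^i-g^i$. In a blocking state we would have $x^i\geq g^i$, hence $z^i\geq y^i$, a contradiction. So case (a) applies.

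(iii) By Proposition \ref{prop:sub}(b), each of $x^i-y^i$, $x^i-g^i$ and $z^i-y^i$ is $(t+h)^{-1}$ times a non-decreasing function of $d^i$, and these functions are the same for both players. In a blocking state, $z^i-y^i<0<z^j-y^j$ forces $d^i<d^j$. Then $x^j-y^j\geq x^i-y^i$ and $x^j-g^j\geq x^i-g^i$, which excludes both alternatives in the definition. So case (a) applies again.
\end{proof}

\subsection{Existence of $\varepsilon$-equilibria for every rule}

\begin{theorem}\label{thm:eps}
For all market parameters and initial states, every fixed or priority rule and every $\varepsilon>0$, there is an $\varepsilon$-threat-free $\varepsilon$-Nash equilibrium.
\end{theorem}
\begin{proof}
Take the controls of Proposition \ref{prop:sub}(c) with tolerance $\min(\varepsilon,h\varepsilon/2)$, and use them after every trigger. Define the upper gains by \eqref{eq:gains} from their payoffs. Define the lower gains by subtracting $4\eta$, where $\eta=\min(1,\varepsilon/12)$. Then Proposition \ref{prop:cont}(c) applies. Without deviation, the true and auxiliary payoffs agree. After a deviation, the true payoff exceeds the auxiliary one by at most $4\eta+\varepsilon/2$. A deviation thus gains at most $6\eta+\varepsilon/2\leq\varepsilon$.
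\end{proof}

\section{Assessment of randomisation and threats}\label{sec:limits}

The equilibrium in Theorem \ref{thm:main}(ii) cannot always be taken pure.

\begin{proposition}\label{prop:nopure}
For $\hat n=\hat n_{ab}=1$, there are parameters and an initial state for which no pure Nash equilibrium exists.
\end{proposition}

Withholding liquidity is costly for the player who does it, so the equilibria of Theorem \ref{thm:main} are not subgame perfect. This cannot be avoided in general, and Theorem \ref{thm:eps} is false for $\varepsilon=0$.

\begin{proposition}\label{prop:nothreat}
Let $\hat n=2$, with either $\hat n_{ab}=2$ or the fair priority rule. There are parameters and an initial state for which no threat-free Nash equilibrium exists, even with randomised triggering.
\end{proposition}

Both propositions are proved in Appendix \ref{app:ex}. In the second example the buyer wants to request as late as possible, but before the automatic auction at $T$. Without a threat he has no best time to do so.

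\appendix

\section{Proof of Proposition \ref{prop:sub}}\label{app:sub}

Throughout the Appendix, $c$ is a constant that may change from line to line. We write $e_a,e_b$ for the unit vectors, $D_i\varphi(m)=\varphi(m+e_i)-\varphi(m)$ and $H(z)=\max(\lambda_-z,\lambda_+z)$. We use the standard fact that a Borel family of equivalence classes of functions has a jointly Borel version. This applies both to the topology of convergence in measure and to the weak* topology on a bounded subset of $L^\infty$.

\medskip\noindent\textit{Step 1: Feedback equilibria.}
Let $\mathcal B$ be the Banach space of functions on $\mathbb N^2$ with norm $\sup_m|\varphi(m)|/(1+|m|^2)$. For a pair $\mu$ of feedback controls, $U^i(s,m)=\E^\mu[\pi^i(d,M_h)\mid M_s=m]$ is the unique solution, bounded in $\mathcal B$, of
\begin{equation}\label{eq:kolm}
-\partial_sU^i=\mu^aD_aU^i+\mu^bD_bU^i,\qquad U^i(h,\cdot)=\pi^i(d,\cdot).
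\end{equation}
Since $\pi^i$ is quadratic and the intensities are bounded,
\begin{equation}\label{eq:lin}
|U^i-\pi^i|+|D_aU^i|+|D_bU^i|+|\partial_sU^i|\leq c(1+|m|),
\end{equation}
uniformly in $\mu$ and locally uniformly in $d$. By It\^o's formula, if Player $i$ switches to any control $\tilde\mu$, his payoff changes by
\begin{equation}\label{eq:dev}
\E^{\tilde\mu,\mu^j}\int_0^h\big(\tilde\mu_s-\mu^i(s,M_s)\big)D_iU^i(s,M_s)\,ds .
\end{equation}

Give each $\mu^i(\cdot,m)$ the weak* topology of $L^\infty([0,h])$. The set of pairs $\mu$ is then convex, compact and metrisable. By \eqref{eq:lin}, the Arzel\`a--Ascoli theorem and uniqueness in \eqref{eq:kolm}, each $U^i(\cdot,m)$ depends continuously on $(d,\mu)$ in the uniform norm. Hence the correspondence
\[
\mu\longmapsto\{\tilde\mu:\ \tilde\mu^iD_iU^i=H(D_iU^i)\text{ a.e., for }i=a,b\}
\]
has non-empty convex values and a closed graph. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. By \eqref{eq:dev}, a fixed point is a Nash equilibrium from every initial volume. The set of pairs $(d,\mu)$ with $\mu$ a fixed point is closed, with non-empty compact sections, so it has a Borel selection $\mu^*$.

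\medskip\noindent\textit{Step 2: Proof of (b).}
The equation
\[
-\partial_su^i=H(D_iu^i)+\lambda_-D_ju^i,\qquad u^i(h,\cdot)=\pi^i(d,\cdot),
\]
is Lipschitz in $\mathcal B$. By It\^o's formula, its solution is the value function of Player $i$ against $\lambda_-$. So $u^i(0,m)=u(d^i,m^i,m^j)$, and a feedback $\hat\mu^i$ attaining $H(D_iu^i)$ is optimal. Using the same control from $m$ and from $m+e_j$, and $D_j\pi^i=m^i/K$, we get
\begin{equation}\label{eq:Dj}
m^i/K\leq D_ju^i(s,m)\leq(m^i+\lambda_+h)/K .
\end{equation}
This gives the first monotonicity. For the second, put $\Sigma=D_iD_ju^i$. We can write $D_j[H(D_iu^i)]=\tilde\lambda\Sigma$ with $\tilde\lambda(s,m)\in[\lambda_-,\lambda_+]$, so that
\[
-\partial_s\Sigma=D_i(\tilde\lambda\Sigma)+\lambda_-D_j\Sigma,\qquad\Sigma(h,\cdot)=1/K .
\]
The linear system satisfied by $e^{2\lambda_+(h-s)}\Sigma$ has non-negative coefficients, and Picard iteration gives $\Sigma\geq0$.

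Finally, $u(d^i,k,k')+qh(d^i)^2$ is a supremum of affine functions of $d^i$. Their slopes $2qh\,\E[M^i_h]$ lie between $2qh(k+\lambda_-h)$ and $2qh(k+\lambda_+h)$. This gives continuity and the last assertion of (b).

\medskip\noindent\textit{Step 3: The strict gap.}
Now let $U^a,U^b$ be associated with $\mu^*$. Player $i$ could deviate to $\hat\mu^i$. Applying It\^o's formula to $u^i$ and using \eqref{eq:Dj}, we get
\begin{equation}\label{eq:gap}
U^i(0,m)-u^i(0,m)\geq\frac1K\,\E^{\hat\mu^i,\mu^{*j}}\int_0^h\big(\mu^{*j}(s,M_s)-\lambda_-\big)M^i_s\,ds .
\end{equation}
Fix $r$ and $m\in\mathcal M$. Since
\[
D_j\pi^j(d,m)=qh\big(2d^j-2m^j-1\big)+(m^i-2m^j-1)/K,
\]
there is $k\geq1$ such that $D_j\pi^j(d,\bar m)\geq2$ for all $|d|\leq r$, where $\bar m=m+ke_i$. By \eqref{eq:lin} there is $h_0\in(0,h/2]$ such that $D_jU^j(s,\bar m)\geq1$ for all $|d|\leq r$ and $s\in[h-h_0,h]$. So $\mu^{*j}(s,\bar m)=\lambda_+$ for almost every such $s$. At these times, under any controls,
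\[
\Pb(M_s=\bar m)\geq e^{-2\lambda_+h}(\lambda_-h/2)^k/k!\,.
\]
The integrand in \eqref{eq:gap} is non-negative and $\bar m^i\geq1$. The right-hand side of \eqref{eq:gap} is therefore bounded below by a positive constant on $\{|d|\leq r\}$, which proves (a).

\medskip\noindent\textit{Step 4: Proof of (c).}
As in \cite{HM,JMR}, we smooth the best response. Let
\[
\beta(z)=\lambda_-+(\lambda_+-\lambda_-)\min(1,\lambda_+hz^+/\varepsilon),
\]
so that $H(z)-\beta(z)z\leq\varepsilon/h$. The argument of Step 1 gives a pair with $\mu^i=\beta(D_iU^i)$ for both players. By \eqref{eq:dev} it is an $\varepsilon$-Nash equilibrium.

The corresponding solution $U$ is unique. Indeed, for two solutions let $\Delta_r(s)$ be their largest difference on $\{|m|\leq r\}$. By \eqref{eq:lin}, $\Delta_r\leq c(1+r)$ and $\Delta_r(s)\leq c(1+r)\int_s^h\Delta_{r+1}$. Iterating $k$ times gives
\[
\Delta_r(s)\leq c(1+r+k)\binom{r+k}{k}\big(c(h-s)\big)^k,
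\]
which tends to zero when $c(h-s)<1$. Finitely many repetitions cover $[0,h]$. Uniqueness, together with the compactness and continuity in Step 1, shows that $U$ is continuous in $d$. \qed

\section{A selection lemma on a tree}\label{app:sel}

Let $(S,\nu)$ be a standard Borel probability space and $\mathcal K$ a compact metric space. Let $\mathcal L$ be the Polish space of classes of measurable maps $S\to\mathcal K$, with metric $\int\mathrm{dist}(f,f')\,d\nu$. The tree $\mathbb T=\bigsqcup_{k\geq0}S^k$ carries the probability $\bar\nu=\sum_k2^{-k-1}\nu^{\otimes k}$. The children of $\hh\in\mathbb T$ are written $\hh\varsigma$, for $\varsigma\in S$.

Let $F\subset\mathbb T\times\mathcal L\times\mathcal K$ be a Borel set whose section at each $\hh$ is closed. We write $F_\hh(f)\subset\mathcal K$ for its section at $(\hh,f)$. A \emph{field} is a Borel set $A\subset\mathbb T\times\mathcal K$ with compact sections $A(\hh)$. Put
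\[
\Sel_A(\hh)=\{f\in\mathcal L:\ f(\varsigma)\in A(\hh\varsigma)\text{ for }\nu\text{-a.e. }\varsigma\}.
\]
The field is \emph{absorbing} if, for almost every $\hh$, the set $A(\hh)$ is non-empty and meets $F_\hh(f)$ for every $f\in\Sel_A(\hh)$.

\begin{lem}\label{lem:sel}
If $A_0$ is an absorbing field, there is a Borel map $\psi:\mathbb T\to\mathcal K$ such that $\psi(\hh)\in A_0(\hh)\cap F_\hh(\psi(\hh\,\cdot))$ for almost every $\hh$.
\end{lem}
\begin{proof}
We use three facts from \cite[Theorems 21.10, 18.1 and 18.18]{Ke}. Analytic sets are universally measurable. A Borel relation has a universally measurable selection on its projection. A Borel relation with compact sections has a Borel projection and a Borel selection. In particular, if $A$ is absorbing, then $\Sel_A(\hh)\neq\emptyset$ for almost every $\hh$.

\medskip\noindent\textit{Step 1: A minimal absorbing field.}
Let $(O_k)_{k\geq1}$ be a countable base of $\mathcal K$ and set
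\[
\Phi(A)=\sum_k2^{-k}\,\bar\nu\{\hh:A(\hh)\cap O_k\neq\emptyset\}.
\]
Given $A_r$, choose an absorbing field $A_{r+1}\subset A_r$ that minimises $\Phi$ among such fields up to $2^{-r}$. By compactness, $A=\bigcap_rA_r$ is absorbing. Any absorbing $A'\subset A$ satisfies $\Phi(A')\geq\Phi(A)-2^{-r}$ for all $r$. Hence $A'(\hh)=A(\hh)$ almost everywhere.

\medskip\noindent\textit{Step 2: Every open set can be forced.}
For a basic open set $O$, let
\[
E_O=\{(\hh,f):\ f\in\Sel_A(\hh),\ F_\hh(f)\cap A(\hh)\subset O\}.
\]
This set is Borel, by the third fact. We claim that almost every $\hh$ with $A(\hh)\cap O\neq\emptyset$ belongs to its projection. Otherwise there is a Borel set of positive measure of such $\hh$, on which $F_\hh(f)$ meets $A(\hh)\setminus O$ for every $f\in\Sel_A(\hh)$. Replace $A(\hh)$ by $A(\hh)\setminus O$ on this set. The sets $\Sel_A$ can only shrink, so the new field is absorbing. This contradicts Step 1.

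\medskip\noindent\textit{Step 3: The minimal field is single-valued.}
Fix $\varepsilon>0$. We define, level by level and almost everywhere, basic open sets $O(\hh)$ that meet $A(\hh)$ and have diameter at most $\varepsilon$. At the root any such set will do. Given $O(\hh)$ on one level, Step 2 provides a measurable choice of $f_\hh$ with $(\hh,f_\hh)\in E_{O(\hh)}$.

The set of $f\in\mathcal L$ with $F_\hh(f)\cap A(\hh)\subset O(\hh)$ is open, because $F_\hh$ has a closed graph and $\mathcal K$ is compact. It thus contains a closed ball around $f_\hh$ of rational radius $r(\hh)\in(0,\varepsilon]$. The set of $\hh$ for which a given radius fails is analytic, so $r$ can be chosen measurably. We make each of these choices Borel by discarding a null set. Let $O(\hh\varsigma)$ be the first basic open set that contains $f_\hh(\varsigma)$ and has diameter at most $r(\hh)$. It meets $A(\hh\varsigma)$ for almost every $\varsigma$.

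Set $A'(\hh)=A(\hh)\cap\overline{O(\hh)}$. Every $f\in\Sel_{A'}(\hh)$ is within $r(\hh)$ of $f_\hh$, so the non-empty set $F_\hh(f)\cap A(\hh)$ lies in $A'(\hh)$. Thus $A'$ is absorbing, and $A'=A$ almost everywhere by Step 1. As $\varepsilon$ is arbitrary, $A(\hh)$ is a singleton for almost every $\hh$. Any Borel selection $\psi$ of $A$ has the required property.
\end{proof}

\section{Proof of Proposition \ref{prop:cont}}\label{app:cont}

Let $B(\zeta)=c\,e^{c(T-t)}(1+p^2+|n|^2+|l|)$. For $c\geq1$ large enough, $B$ dominates the absolute values of all gains and, by It\^o's formula, $B(\zeta_t)$ is a supermartingale under all controls. Moreover $\sup_tB(\zeta_t)$ is bounded in $L^2$, uniformly in the controls and locally uniformly in the initial state. Let $\varpi(\zeta,\zeta')$ be the largest absolute change of a lower gain between $\zeta$ and $\zeta'$.

\medskip\noindent\textit{Step 1: Cells and epochs.}
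Consider a state $\zeta$ with $t<T$ and a length $\delta\in(0,1]$, and put $t'=(t+\delta)\wedge T$. The \emph{cell} of $\zeta$ is $[t,t']\times[p-1,p+1]$. Starting from $\zeta$, the next \emph{epoch} is the first time at which a trade occurs or $(s,P^*_s)$ leaves $[t,t')\times(p-1,p+1)$.

We identify the cell affinely with $S=[0,1]\times[-1,1]$. Let $\partial S$ be the union of the three exit sides and $S^\circ=S\setminus\partial S$. Let $\nu$ be the normalised sum of area on $S^\circ$ and length on $\partial S$. The position of $(s,P^*_s)$ at the next epoch is called the \emph{mark}. From any point of $S^\circ$ and under any controls, its law is absolutely continuous with respect to $\nu$.

For $\varsigma\in S$, let $\iota(\varsigma)$ be the active player, taken to be $a$ if the price equals $P$. Let $\zeta^\varsigma$ be the state at $\varsigma$ when no trade has occurred. The state after the mark $\varsigma$ is denoted by $\chi(\zeta,\varsigma)$. It equals $\zeta^\varsigma$ on $\partial S$, and is obtained from $\zeta^\varsigma$ by one trade of $\iota(\varsigma)$ on $S^\circ$.

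Put $\eta=\eta(n)$, $\gamma=\eta^2/B(\zeta)\leq\eta$ and $\bar B=\sup_\varsigma\max\{B(\zeta^\varsigma),B(\chi(\zeta,\varsigma))\}$. We choose $\delta=\delta(\zeta)$ so that
\begin{gather}
\E^{\lambda^a,\lambda^b}_\zeta\Big[\sup_{t\leq s\leq t'}\varpi(\zeta,\zeta_s)\Big]\leq\eta\quad\text{for all controls},\label{eq:d1}\\
\sup_{\varsigma,\varsigma'}\varpi(\zeta^\varsigma,\zeta^{\varsigma'})\leq\gamma/2,\qquad\lambda_+\delta(2\bar B+1)\leq\gamma/2.\label{eq:d2}
\end{gather}
On any bounded set of states a single $\delta$ achieves this. Indeed, the lower gains are continuous and independent of $p$, a trade has probability at most $\lambda_+\delta$, and $\sup_sB(\zeta_s)$ is bounded in $L^2$. So $\delta(\cdot)$ can be taken Borel and locally bounded away from zero. Almost every path is bounded, has finitely many trades and has a uniformly continuous price. It therefore has finitely many epochs.

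\medskip\noindent\textit{Step 2: Intensities within a cell.}
Let $\Lambda$ be the weak* compact set of measurable maps $\ell:S^\circ\to[\lambda_-,\lambda_+]$. For a bounded Borel map $\varphi:S\to\mathbb R^2$, let $w(\varsigma)$ be the expectation of $\varphi(\text{mark})$, starting from $\varsigma\in S^\circ$, when the active player uses the feedback $\ell$. Then
\begin{equation}\label{eq:w}
w=\mathcal E\varphi+\mathcal G\big(\ell(\varphi-w)\big),
\end{equation}
where $\mathcal E$ is the exit kernel of $(s,P^*_s)$ from the cell and $\mathcal G$ is its Green kernel. By Gronwall's lemma, \eqref{eq:w} has only one bounded solution.

Suppose that $\varphi_k\to\varphi$ boundedly in $\nu$-measure and $\ell_k\to\ell$ in $\Lambda$. Then $w_k\to w$ pointwise. To see this, extract a subsequence along which $\ell_k(\varphi_k-w_k)$ converges weak*. Both kernels are absolutely continuous, so $w_k$ converges pointwise along this subsequence, and the limit solves \eqref{eq:w}.

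Call $\ell$ \emph{optimal} for $\varphi$ if
\begin{equation}\label{eq:opt}
\int_{S^\circ}\big[H(\varphi^\iota-w^\iota)-\ell\,(\varphi^\iota-w^\iota)\big]d\nu=0 .
\end{equation}
The integrand is non-negative, and the integral is continuous in $(\varphi,\ell)$ for the convergence above. The correspondence $\ell\mapsto\{\ell':\ell'(\varphi^\iota-w^\iota)=H(\varphi^\iota-w^\iota)\text{ a.e.}\}$ has non-empty convex values and a closed graph. An optimal $\ell$ therefore exists, by the Kakutani--Fan--Glicksberg theorem.

Let $\hat w_s$ equal $w(s,P^*_s)$ before the next epoch and $\varphi(\text{mark})$ from that epoch on. By \eqref{eq:w} and the strong Markov property, $w(s,P^*_s)+\int_t^s\ell(\varphi-w)\,dr$ is a continuous martingale up to the exit from the cell, with $w=\varphi$ on $\partial S$. Compensating the jump at the first trade shows that, under arbitrary controls, $\hat w$ has drift $(\lambda^\iota_s-\ell)(\varphi-w)$ until the next epoch. Consequently:
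\begin{itemize}
\item[$(*)$] If $\ell$ is optimal and Player $j$ uses it, then $\hat w^i$ is a supermartingale for every $\lambda^i\in\mathcal U$. It is a martingale if Player $i$ uses $\ell$ too.
\end{itemize}

\medskip\noindent\textit{Step 3: Decisions at an epoch.}
At a state with $t<T$, Player $i$ is \emph{ready} if $x^i\geq y^i$, or if $t'=T$ and $x^i\geq g^i$. A state is \emph{terminal} if $t=T$ or some player is ready. At a terminal state we prescribe a set $R(\zeta)$ by the first of the following cases that applies.
\begin{itemize}
\item[(T0)] If $t=T$, then $R(\zeta)=\emptyset$.
\item[(T1)] If some ready player $i$ has an opponent with $z^j\leq y^j$, then $R(\zeta)=\{i\}$. We take $i=a$ if both players qualify.
\item[(T2)] If $z^i\geq y^i$ for both players, then $R(\zeta)=\{a,b\}$.
\item[(T3)] Otherwise exactly one player $i$ is ready, $z^i<y^i$ and $z^j>y^j$. Then $R(\zeta)=\{i\}$.
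\end{itemize}
A state of type (T3) is blocking. The \emph{value} $V\in\mathbb R^2$ of a terminal state is the pair of upper gains that corresponds to $R(\zeta)$.

At a non-terminal state, take a function $\varphi$ and an optimal $\ell$, and put $C=w(0,0)$. Consider the $2\times2$ game in which each player requests or waits. Player $i$ receives $X^i$ if he alone requests, $Y^i$ if his opponent alone requests, $Z^i$ if both do and $C^i$ if neither does. Call the state \emph{simple} if $z^i\leq y^i$ for both players. A pair $\alpha\in[0,1]^2$ of request probabilities is \emph{admissible} in the following cases.
\begin{itemize}
\item The state is simple, and either $\alpha=0$ and $C^i\geq X^i$ for both players, or $\alpha=e_i$ and $X^i\geq C^i$ for some $i$.
\item The state is not simple, and $\alpha$ is a mixed Nash equilibrium of the $2\times2$ game.
\end{itemize}
An admissible pair always exists, and admissibility is a closed condition on $(C,\alpha)$. The value $V$ is the expected payoff of the $2\times2$ game under $\alpha$.

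\medskip\noindent\textit{Step 4: An invariant lower bound.}
Let $\mathcal A(\zeta)$ be the set of $V\in[-B(\zeta),B(\zeta)]^2$ such that, for each $i$,
\[
V^i\geq x^i+\eta\quad\text{whenever}\quad
\begin{cases}x^i\leq y^i+\eta&\text{if }t<T,\\ x^i\leq g^i+\eta&\text{if }t=T.\end{cases}
\]
This set is compact and contains $(X^a,X^b)$. It also contains the value of a terminal state. Indeed $X^i\geq x^i+4\eta$, $Y^i\geq y^i+4\eta$ and $G^i\geq g^i+4\eta$, while $Z^i\geq y^i+4\eta$ in case (T2).

Now let $\zeta$ be non-terminal, and suppose that $\varphi(\varsigma)\in\mathcal A(\chi(\zeta,\varsigma))$ for almost every $\varsigma$. We claim that
\begin{equation}\label{eq:low}
w^i(\varsigma)\geq x^i(\zeta^\varsigma)+\eta-\gamma\geq x^i(\zeta^\varsigma)\quad\text{on }S^\circ,\qquad\text{and}\qquad V\in\mathcal A(\zeta).
\end{equation}
At $\zeta$ we have $x^i<y^i$, and also $x^i<g^i$ if $t'=T$. By \eqref{eq:d2} these inequalities hold up to $\eta$ at every exit state, where $n$ is unchanged. Thus $\varphi^i(\varsigma')\geq x^i(\zeta^{\varsigma'})+\eta$ for almost every $\varsigma'\in\partial S$. A trade occurs with probability at most $\lambda_+\delta$, and then $\varphi^i\geq-\bar B$. Hence
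\[
w^i(\varsigma)\geq x^i(\zeta^\varsigma)+\eta-\gamma/2-\lambda_+\delta(2\bar B+1),
\]
which gives the first claim.

The supermartingale property of $B$ gives $|C^i|\leq B(\zeta)$, hence $|V^i|\leq B(\zeta)$. At a simple state, $V^i\geq\min(X^i,Y^i)\geq x^i+4\eta$. At any other non-terminal state, $V^i$ is at least the payoff of each pure action against $\alpha^j$. If $\alpha^j\leq\eta/B(\zeta)$, requesting yields at least $X^i-2B(\zeta)\alpha^j\geq x^i+2\eta$. If $\alpha^j>\eta/B(\zeta)$, waiting yields
\[
\alpha^jY^i+(1-\alpha^j)C^i\geq x^i+\eta+3\alpha^j\eta-\gamma\geq x^i+\eta .
\]
This proves \eqref{eq:low}.

\medskip\noindent\textit{Step 5: A consistent choice at all epochs.}
A sequence of marks $\hh\in\mathbb T$ determines a state $\zeta(\hh)$, by iterating $\chi$ from the initial state. Here we put $\chi(\zeta,\cdot)=\zeta$ at terminal states. We apply Lemma \ref{lem:sel} with $\mathcal K=[-1,1]^2\times\Lambda\times[0,1]^2$. At the node $\hh$, an element of $\mathcal K$ is read as $(V/B(\zeta(\hh)),\ell,\alpha)$. An element $f\in\mathcal L$ then defines a bounded function $\varphi$, namely its first component multiplied by $B(\zeta(\hh\,\cdot))$.

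At a terminal state, $F_\hh(f)$ requires only that $V$ be the prescribed value. At a non-terminal state, it requires that $\ell$ be optimal for $\varphi$, that $\alpha$ be admissible and that $V$ be the resulting value. The vector $C$ and the integral in \eqref{eq:opt} are Borel in $\hh$ and continuous in $(f,\ell)$, hence jointly Borel. So $F$ is Borel with closed sections. By Steps 2 to 4, the field defined by $V\in\mathcal A(\zeta(\hh))$ is absorbing.

We obtain Borel maps $V(\hh)$, $\ell(\hh)$ and $\alpha(\hh)$ that satisfy Steps 2 to 4 with $\varphi=V(\hh\,\cdot)$, for almost every $\hh$. On the exceptional set we put $\alpha=0$. By absolute continuity of the marks, this set is almost surely not visited, whatever the controls.

\medskip\noindent\textit{Step 6: Strategies and convention.}
Let $0=\theta_0<\theta_1<\dots<\theta_\kappa$ be the epochs up to the first terminal state, and let $\hh_k$ be the sequence of the first $k$ marks. For $k<\kappa$, Player $i$ requests at $\theta_k$ with probability $\alpha^i(\hh_k)$, using independent variables extracted from his private variable. He uses the feedback $\ell(\hh_k)$ on $(\theta_k,\theta_{k+1}]$ and makes no request between epochs. After $\theta_\kappa$ he uses $\lambda_-$.

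At the terminal state $\zeta=\zeta_{\theta_\kappa}$, in cases (T1) and (T2), the members of $R(\zeta)$ request at once. In case (T3), the ready player requests at a uniform time in $(t,\bar t\,)$, where $\bar t=(t+t')/2$. When $R(\zeta)=\{i\}$, Player $j$ requests at a uniform time in $(\bar t,t')$ if $x^i\geq y^i$, and never requests otherwise.

The regular triggers are the following:
\begin{itemize}
\item those at $\theta_k$ with $k<\kappa$, except ties at simple states;
\item those at $\theta_\kappa$ with $R=R(\zeta)$, in cases (T0) to (T2);
\item lone requests by the ready player during $(t,\bar t\,)$, in case (T3).
\end{itemize}
If nobody deviates, the trigger is almost surely regular.

\medskip\noindent\textit{Step 7: Verification.}
We first show that, once a terminal state is reached, no deviation yields more than its value in cases (T0) to (T2). Case (T0) is trivial. In case (T2), a player $i$ who waits receives $y^i\leq z^i\leq Z^i$. In case (T1), if Player $j$ joins the request, he receives $z^j\leq y^j\leq Y^j$.

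Suppose, still in case (T1), that Player $i$ waits. If $x^i\geq y^i$ at $\zeta$, the auction starts before $t'$ and a tie has probability zero, so he receives $x^i(\zeta_\tau)$ or $y^i(\zeta_\tau)$. Otherwise $t'=T$ and $x^i\geq g^i$ at $\zeta$, and he receives $x^i(\zeta_\tau)$ or $g^i(\zeta_\tau)$. In both situations \eqref{eq:d1} bounds his expected gain by $x^i(\zeta)+\eta\leq X^i(\zeta)$.

Next, suppose that play reaches a non-terminal epoch $\theta_k$, and fix a pure deviation of Player $i$. Credit him with his gain if the auction starts before $\theta_{k+1}$, and with $V^i(\hh_{k+1})$ otherwise. A request strictly between the two epochs is irregular and yields $x^i\leq w^i$, by \eqref{eq:low}. So by $(*)$, if nobody requests at $\theta_k$, his expected credit is at most $C^i$. At a simple state, joining a request yields $z^i\leq y^i\leq Y^i$. Admissibility of $\alpha$ now shows that his expected credit is at most $V^i(\hh_k)$. Equality holds if he does not deviate.

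We iterate over $k$ and let $k\to\infty$, using $\kappa<\infty$ and domination by $\sup_tB(\zeta_t)$. If (T3) never occurs, Player $i$ obtains $V^i(\hh_0)$ by conforming and at most $V^i(\hh_0)$ by deviating. This proves (a).

Under the hypothesis of (b), no state is blocking and every non-terminal state is simple. Hence all the $\alpha^i$ lie in $\{0,1\}$. In case (T1), replace the uniform time of Player $j$ by $\bar t$. A deviator can now also obtain $z^i(\zeta_\tau)$. But this request is made only if $x^i\geq y^i$ at $\zeta$, and then $z^i\leq x^i$ at $\zeta$. The same bound therefore holds, and the equilibrium is pure.

Under the hypothesis of (c), the bound \eqref{eq:d1} applies to the upper gains as well. In case (T3), the expected gains without deviation are therefore within $\eta$ of the value. Ties have probability zero after any unilateral deviation. As in case (T1), Player $i$ obtains at most $X^i(\zeta)+\eta$. Player $j$ obtains at most $\max(x^j(\zeta),Y^j(\zeta))+\eta=Y^j(\zeta)+\eta$. Only one terminal state is visited. So for each player, conforming yields at least his component of $V(\hh_0)$ minus $\eta$, and deviating yields at most that component plus $\eta$. This proves (c). \qed

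\section{Proofs of Section \ref{sec:limits}}\label{app:ex}

In both examples $K=h=\sigma=1$, $P^*_0=P$ and $N_0=0$.

\subsection{Proof of Proposition \ref{prop:nopure}}

Take $q=1$, $v^a=1/4$, $v^b=1$, $\lambda_+=2\lambda_-=T$ and $L_0=(-2/T,2/T)$, with $T$ small. Up to additive constants that do not depend on the strategies, and uniformly over all strategies,
\[
J^a=-\frac2T\E[\tau]-\frac32\Pb(R=\{a\})-\frac12\Pb(R=\{a,b\})+O(T),\qquad
J^b=\frac2T\E[\tau]+\Pb(R=\{a,b\})+O(T).
\]
Suppose that there is a pure equilibrium. The deviations below leave the intensities, and hence the probability, unchanged.

Player $a$ can replace $\tau^a$ by $T$ on $\{\tau^a=\tau^b\}$, which does not change $\tau$. It follows that $\Pb(R=\{a,b\})=O(T)$. Player $b$ can replace $\tau^b$ by $\tau^a$. It follows that
\[
\frac2T\E[\tau^a-\tau]+\Pb(\tau^a<T)=O(T).
\]
Hence $\E[\tau]/T=1-O(T)$ and $J^a\leq-2+O(T)$. Requesting at time $0$ gives Player $a$ at least $-3/2-O(T)$, a contradiction for small $T$. \qed

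\subsection{Proof of Proposition \ref{prop:nothreat}}

Take $q=3/2$, $\lambda_-=\lambda$, $\lambda_+=2\lambda$, $T=\lambda^2$, $v^a=5(1+\lambda)/3$, $v^b=1/3$ and $L_0=(l_0,0)$. We will fix $l_0$ large and then take $\lambda$ small. The constants $c$ depend on neither.

\medskip\noindent\textit{Step 1: Before the first trade, the sub-game has a unique equilibrium.}
For small $\lambda$ we then have $3d^a\in[5,21/4]$ and $3d^b\in[1,5/4]$. So
\[
\rho^i(m):=D_i\pi^i(d,m)=3d^i-\tfrac52-5m^i+m^j
\]
satisfies $|\rho^i|\geq1/4$, and its sign does not depend on the triggering time. We show that in every equilibrium Player $i$ is \emph{myopic}: he uses $2\lambda$ where $\rho^i>0$ and $\lambda$ where $\rho^i<0$.

Fix an equilibrium and let $\mathcal V_s$ be the conditional expectation of $\pi^i(d,M_h)$ at time $s$. Let $\Theta$ be the coefficient of the compensated process $M^i$ in its martingale representation. Switching to $\tilde\mu$ changes the payoff of Player $i$ by $\E^{\tilde\mu,\mu^j}\int_0^h(\tilde\mu-\mu^i)\Theta\,ds$. Hence $\mu^i\Theta=H(\Theta)$ almost everywhere, and it suffices to show that $\Theta_s$ has the sign of $\rho^i(M_{s-})$. At the jumps of $M^i$, $\Theta$ is the jump of $\mathcal V$. Since $\mu^i\geq\lambda$, a predictable bound that holds at those jumps holds $ds\otimes d\Pb$-almost everywhere.

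We have $|\mathcal V_s-\pi^i(d,M_s)|\leq c\lambda(1+|M_s|)$, so $|\Theta_s-\rho^i(m)|\leq c\lambda(1+|m|)$ on $\{M_{s-}=m\}$. If $m^j\leq3m^i+1$, then $\rho^i(m)\leq15/4-2m^i$, and hence $|\rho^i(m)|\geq(1+|m|)/c$. For small $\lambda$, Player $i$ is therefore myopic at these volumes. In particular he uses $\lambda$ there if $m^i\geq2$. The same holds with the players exchanged.

Now let $m^j\geq3m^i+2$ and $m'\in\{m,m+e_i\}$, so that $m'^j\geq\max(2,m'^i)$. The process $\mathcal V$ is a supermartingale under every control of Player $i$, in particular under $\hat\mu^i$. Together with It\^o's formula for $u^i$, this gives
\[
0\leq\mathcal V_s-u^i(s,M_s)\leq\E_s\int_s^h(\mu^j_r-\lambda)D_ju^i(r,M_r)\,dr .
\]
On $\{M_s=m'\}$, let $\Delta$ be the number of further orders of Player $i$. By the previous paragraph, $\mu^j>\lambda$ requires $M^i>3M^j$, and then $M^i\leq2\Delta$. By \eqref{eq:Dj}, the right-hand side is at most $\lambda\,\E_s[2\Delta+2\lambda]\leq c\lambda$.

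Finally, $D_iu^i$ solves $-\partial_sD_iu^i=D_i[H(D_iu^i)]+\lambda D_jD_iu^i$, and its terminal value $\rho^i$ has bounded increments. Solving for $D_iu^i-\rho^i$ in $\ell^\infty(\mathbb N^2)$ and using uniqueness in $\mathcal B$ gives $|D_iu^i-\rho^i|\leq c\lambda$. Thus $|\Theta_s-\rho^i(m)|\leq c\lambda<1/4$ on $\{M_{s-}=m\}$, and Player $i$ is myopic here too.

\medskip\noindent\textit{Step 2: Sub-game payoffs before the first trade.}
By Step 1, these payoffs are $c$-Lipschitz in the triggering time. For Player $a$ they equal
\[
\pi^a(d,m)+\mu^a(m)\rho^a(m)+\mu^b(m)m^a+O(\lambda^2).
\]
Put $\pi_0=-q(v^a)^2$. Up to $O(\lambda^2)$, we obtain
\[
\pi_0+5\lambda\ \text{ if }R=\emptyset,\qquad\pi_0+\tfrac{13}2\lambda\ \text{ if }R=\{a\},\qquad\pi_0+9\lambda\ \text{ if }R=\{b\}.
\]
A tie gives him $\pi_0+4+O(\lambda)$ under the fixed rule, and the average of the last two values under the priority rule. At any given time, therefore, $R=\{a\}$ is the worst non-empty outcome for him. For Player $b$, a lone or tied request gives at most $-q(v^b)^2-4+O(\lambda)$.

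\medskip\noindent\textit{Step 3: Conclusion.}
Suppose that there is a threat-free equilibrium. Let $\theta$ be the first time at which a trade occurs or $|P^*-P|=1$, capped at $T$.

Player $b$ can replace $\tau^b$ by $T$ on $\{\tau^b<\theta\}$. On $\{\tau^b\leq\tau^a,\ \tau^b<\theta\}$ his conditional expected gain becomes $-q(v^b)^2+O(\lambda)$, which is a strict improvement. Elsewhere nothing changes. This event is therefore null.

Player $a$ can replace $\tau^a$ by $\theta\wedge\frac{\tau^a+T}2$ on $\{\tau^a<\theta\}$. Up to a null set, this matters only on $I=\{\tau^a<\tau^b\wedge\theta\}$, where the auction now starts at a time $\tau'\in(\tau^a,T)$. The term $-l_0/(\tau+1)$ increases by at least $l_0(\tau'-\tau^a)/4$. By Step 2, the rest of his gain decreases by at most $c(\tau'-\tau^a)$ if no trade occurs at $\tau'$. It decreases by at most $c$ if a trade does occur, an event of probability at most $2\lambda\,\E[\mathbf 1_I(\tau'-\tau^a)]$. His payoff thus increases by at least $(l_0/4-c)\,\E[\mathbf 1_I(\tau'-\tau^a)]$. We fix $l_0>4c$, so that $I$ is null.

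It follows that $\tau\geq\theta$ almost surely. Since $\Pb(\theta<T)=O(\lambda^3)$, the Cauchy--Schwarz inequality gives
\[
J^a=-l_0+\pi_0+5\lambda+O(\lambda^{3/2}).
\]
Requesting at time $0$ gives Player $a$ at least $-l_0+\pi_0+\frac{13}2\lambda-O(\lambda^2)$. This is a contradiction for small $\lambda$. \qed

\end{document}
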